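# A sharp Sard theorem for quasiconvex functions with generator: the role of the set of directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Kuroiwa developed a subdifferential calculus for quasiconvex functions $f=\max_i k_i\circ w_i$. Their sufficient optimality condition requires the active $k_i$ to have positive derivatives. For compact generators on $\mathbb R^n$, we study how large the set of levels can be at which this requirement fails. Suppose that the $k_i$ are of class $C^s$, $s>1$, and that the directions of the $w_i$ form a set of upper box dimension at most $m$, where $0<m\le n-1$. Put $1/\alpha=1/m+1/(n-1)$. We prove that the critical values of the Q-subdifferential have Hausdorff dimension at most $\max\{(1+\alpha)/s,\alpha/3\}$. For every $m<n-1$, we construct examples that attain this bound when it is less than one, and that have an interval of critical values otherwise. For $C^\infty$ generators, the critical values are always Lebesgue null if and only if $\alpha<3$.

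*Keywords:* quasiconvex function, generator, Q-subdifferential, Sard theorem, box dimension

## 1. Introduction

For a convex function, a point at which the subdifferential contains zero is a global minimizer, so there is at most one critical value. A quasiconvex function may have other critical values, as $x\mapsto x^3$ shows.

Suzuki and Kuroiwa [13, 14] defined the Q-subdifferential $\partial_Gf$ of a quasiconvex function from a representation $f=\sup_i k_i\circ w_i$, called a generator. Under compactness assumptions, they proved a mean-value theorem and the necessary optimality condition $0\in\partial_Gf(x)+N_A(x)$. Their converse [14, Theorem 5] assumes that the active $k_i$ have positive derivatives. This assumption cannot simply be deleted, but one may hope that it holds at almost every level of $f$. That would be a Sard theorem for the Q-subdifferential.

The critical values of a $C^s$ function on $\mathbb R^n$ have Hausdorff dimension at most $n/s$ (see [7, 3.4.3] for integer $s$), and Whitney [15] showed that smoothness is needed. Barbet, Dambrine and Daniilidis [2] proved a Sard theorem for continuous selections from compact countable families of $C^n$ functions. With Rifford [3], they treated minima of families that depend smoothly on a parameter. For maxima of arbitrary compact smooth families, the Sard property holds in the plane by a theorem of Pavlica and Zajíček [10]. It fails for $n\ge3$, because every $C^2$ function is locally a maximum of paraboloids. A generator may be uncountable and need not depend smoothly on its index, so these results do not settle our question.

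We show that the answer is governed by the size of the set of directions $w_i/|w_i|$. Let this set have upper box dimension at most $m$, where $0<m\le n-1$, and put
$$\alpha=\frac{m(n-1)}{m+n-1}.$$
For a compact $C^s$ generator, the critical values have Hausdorff dimension at most $\max\{(1+\alpha)/s,\alpha/3\}$. Our examples show that this cannot be improved. In particular, for $m<n-1$, the critical values are null for all such generators if and only if
$$s>1+\alpha\quad\text{and}\quad\alpha<3 .$$
For one-dimensional sets of directions, the smoothness threshold is $2-1/n$. For $m=n-1$, the number $1+\alpha=(n+1)/2$ is the familiar exponent of the volume of a cap of a ball. The main point here is the dependence on $m$, which counting at a single scale does not give (Remark 2).

Section 2 contains definitions. Section 3 reduces the problem to increasing families of convex functions, and Section 4 proves covering estimates for them. The upper bound is proved in Section 5 and its sharpness in Section 6. Section 7 completes the classification for $C^\infty$ generators.

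## 2. Preliminaries

Throughout, $n\ge2$, $d=n-1$, $0<m\le d$ and $\alpha=md/(m+d)$. We write $\dim_H$ and $\overline{\dim}_B$ for Hausdorff and upper box dimension [6]. The closed unit ball of $\mathbb R^d$ is $B$, the polar of $K$ is $K^\circ$, and the normal cone to $A$ is $N_A$. Second differences are denoted by
$$\psi[p;q]=\psi(p+q)+\psi(p-q)-2\psi(p).$$

A *generator* of $f:\mathbb R^n\to\mathbb R$ is a family $G=\{(k_i,w_i)\mid i\in I\}$ with $w_i\in\mathbb R^n$, with each $k_i$ lower semicontinuous and non-decreasing, and with $f(x)=\sup_ik_i(\langle w_i,x\rangle)$. Every lower semicontinuous quasiconvex function has one [11].

**Definition 1.** A generator is *compact* if the following hold:

(i) $I$ is compact, and each $k_i$ is real-valued and differentiable;

(ii) $(i,x)\mapsto k_i(\langle w_i,x\rangle)$ is upper semicontinuous;

(iii) $(i,x)\mapsto k_i'(\langle w_i,x\rangle)w_i$ is continuous.

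It is *of class $C^s$*, $1<s<\infty$, if each $k_i$ has $j=\lceil s\rceil-1$ derivatives and $k_i^{(j)}$ is locally Hölder of order $s-j$. It is of class $C^\infty$ if this holds for every $s$. Its *set of directions* is $W(G)=\{w_i/|w_i|\mid w_i\ne0\}$.

Compactness is hypothesis (ii) of the mean-value theorem [14, Theorem 4]. Note that for integer $s$, our class $C^s$ is $C^{s-1,1}$.

**Definition 2.** [13] For a compact generator, the *Q-subdifferential* is
$$\partial_Gf(x)=\operatorname{cl}\operatorname{co}\{k_i'(\langle w_i,x\rangle)w_i\mid i\in I(x)\},\qquad I(x)=\{i\mid k_i(\langle w_i,x\rangle)=f(x)\}.$$

In this setting it agrees with the Clarke subdifferential [4]. We denote the set of critical values by
$$V(G)=\{f(x)\mid 0\in\partial_Gf(x)\}.$$
The following variant of [14, Theorem 5] shows that $V(G)$ accounts for every failure of sufficiency, for all constraint sets at once.

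**Lemma 1.** *Let $G$ be a compact generator of $f$, let $A$ be closed and convex, and let $x\in A$ satisfy $0\in\partial_Gf(x)+N_A(x)$. If $x$ does not minimize $f$ on $A$, then $k_i'(\langle w_i,x\rangle)=0$ and $w_i\neq0$ for some $i\in I(x)$. In particular, $f(x)\in V(G)$.*

*Proof.* Take $y\in A$ with $f(y)<f(x)$. Then $\langle w_i,y-x\rangle<0$ for all $i\in I(x)$. Suppose that all the active derivatives are positive. Since $I(x)$ is compact, $\langle v,y-x\rangle<0$ for every $v\in\partial_Gf(x)$. Hence $-v\notin N_A(x)$ for every such $v$, a contradiction. ∎

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for the two-sided estimate. Constants may depend on $d$, on an auxiliary $\varepsilon$, and on the constants in the hypotheses. They never depend on the scales $r,R,R',\delta,N$ used below.

We use the following standard facts about convex bodies in $\mathbb R^d$; see [12].

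- **(C1)** If $\bar c$ is the centroid of $S$, then $\bar c+(S-S)/(d+1)\subset S$.
- **(C2)** An origin-symmetric body $K$ satisfies $E\subset K\subset\sqrt d\,E$ for some centred ellipsoid $E$ (John's theorem). Hence $\operatorname{vol}K\asymp\prod_{j=1}^d a_j(K)$, where $a_j(K)$ is the largest radius of a centred $j$-dimensional ball in $K$.
- **(C3)** If $K\subset L$ are origin-symmetric and $\operatorname{vol}L\lesssim\operatorname{vol}K$, then $L\subset CK$. This follows by normalizing $K$ with (C2) and taking the convex hull of $B$ and a point of $L$.

## 3. Chains of convex functions

We first replace the generator by the support functions of an increasing family of convex sets.

**Definition 3.** A *chain* consists of a set $T\subset\mathbb R$, convex functions $\varphi_t:\mathbb R^d\to\mathbb R$, and points $p_t\in B$, for $t\in T$. We require that $\varphi_t$ is $\frac12$-Lipschitz, $|\varphi_t(0)|\le\frac12$, $\varphi_a\le\varphi_b$ for $a<b$, and $\overline{\dim}_B\{p_t\}\le m$.

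It is an *$s$-chain* if, for some $C$ and all $a<b$ in $T$,
$$b-a\le C\big((\varphi_b-\varphi_a)(p_b)\big)^s. \tag{1}$$
It is a *$(\nu,\eta)$-chain*, where $\nu\ge3$ and $0<\eta<1$, if for all $a<b$ in $T$,
$$(\varphi_b-\varphi_a)(p_b)\ge(1-\eta)(b-a)^{1/\nu},\qquad(\varphi_b-\varphi_a)(p_a)\le(1+\eta)(b-a)^{1/\nu}. \tag{2}$$

**Lemma 2.** *Let $G$ be a compact $C^s$ generator with $s<\infty$ and $\overline{\dim}_BW(G)\le m$, and let $0<\eta<1$. Then $V(G)\setminus\{\inf f\}$ is a countable union of sets, each a positive multiple of the parameter set of an $s$-chain or of a $(\nu,\eta)$-chain.*

*Proof.* For each $t\in V(G)\setminus\{\inf f\}$, Lemma 1 gives a point $x_t$ with $f(x_t)=t$ and an active pair $(k_t,w_t)$ with zero derivative and $w_t\neq0$. Divide the sphere into finitely many small caps and treat one cap at a time. After rotating and rescaling the argument of $k_t$, we may assume that $w_t=(p_t,1)$ with $p_t\in B$. Then $\overline{\dim}_B\{p_t\}\le m$.

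Put $g_t(h)=k_t(\langle w_t,x_t\rangle+h)-t$. This function is non-decreasing, and $g_t(0)=g_t'(0)=0$. By Taylor's formula, either $g_t(h)=O(|h|^s)$, or $g_t(h)/h^\nu$ has a positive limit at $0$ for some odd $\nu\ge3$. We can therefore split the values $t$ into countably many sets $T$, on each of which one of the estimates
$$|g_t(h)|\le C|h|^s,\qquad\text{or}\qquad \frac{\gamma}{(1+\eta)^{\nu}}\le \frac{g_t(h)}{h^\nu}\le\frac{\gamma}{(1-\eta)^{\nu}} \tag{3}$$
holds for $0<|h|\le h_0$. Here $C,\gamma,\nu,h_0>0$ do not depend on $t\in T$. After a further splitting and a translation, $|x_t|\le\min\{1/2,h_0/4\}$.

Define
$$\varphi_t(p)=\sup\{\langle(p,1),x_u\rangle\mid u\in T,\ u\le t\}.$$
This is a chain, and $|\varphi_a-\varphi_b|\le h_0$ on $B$. For all $u,t\in T$ we have $k_t(\langle w_t,x_u\rangle)\le f(x_u)=u$. It follows that $\varphi_t(p_t)=\langle w_t,x_t\rangle$ and
$$g_t\big((\varphi_u-\varphi_t)(p_t)\big)\le u-t\qquad(u,t\in T).$$
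Apply this with $(t,u)=(b,a)$ and with $(t,u)=(a,b)$. The first alternative in (3) gives (1). The second gives (2) once $T$ is replaced by $T/\gamma$. ∎

## 4. Covering by clusters

The sets $M$ below play the role of Macbeath regions [8]. Their use together with polarity is familiar from polytope approximation; see Arya, da Fonseca and Mount [1]. Counting in the variable "point plus slope" is an idea of Minty [9] and Dudley [5].

Let $\psi$ be a lower semicontinuous convex function with compact domain, let $p$ be an interior point of the domain, and let $R>0$. Define the convex bodies
$$S=\{c\mid \psi(v)\ge\psi(p)+\langle c,v-p\rangle-R\ \text{ for all }v\},\qquad \Delta=S-S,\qquad M=R\Delta^\circ .$$
Let $\bar c$ be the centroid of $S$, and put $\ell(v)=\psi(p)+\langle\bar c,v-p\rangle$. These objects transform naturally under affine changes of variable, addition of an affine function to $\psi$, and simultaneous scaling of $\psi$ and $R$.

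**Lemma 3.** *With this notation:*

(i) *$|\psi(p+q)-\psi(p)-\langle c,q\rangle|\le R$ for all $c\in S$ and $q\in M$;*

(ii) *$\frac12M\subset\{q\mid\psi[p;q]\le R\}\subset3M$.*

*Proof.* The lower estimate in (i) is the definition of $S$. For the upper estimate, let $g(c')=\psi(p)+\psi^*(c')-\langle c',p\rangle$, where $\psi^*$ is the Fenchel conjugate. This function is finite, convex and non-negative, and it vanishes at any $c_0\in\partial\psi(p)$. Moreover, $S=\{g\le R\}$ and
$$\psi(p+q)-\psi(p)=\sup_{c'}\{\langle c',q\rangle-g(c')\}.$$
If $c'\in S$, the term in braces is at most $\langle c,q\rangle+R$. If $g(c')=\lambda R$ with $\lambda>1$, then $c_0+(c'-c_0)/\lambda\in S$, so $\langle c'-c_0,q\rangle\le\lambda R$. The term is then at most $\langle c_0,q\rangle\le\langle c,q\rangle+R$. This proves (i).

The first inclusion in (ii) follows from (i) and convexity. For the second, note that $\langle c-c',q\rangle\le\psi[p;q]+2R$ for all $c,c'\in S$. ∎

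For the rest of this section, fix a chain and a closed ball of radius $\delta\le1$, and consider only those $t$ for which $p_t$ lies in this ball. Let $\psi_t$ equal $\varphi_t$ on the concentric closed ball of radius $2\delta$, and $+\infty$ elsewhere. We denote the objects associated with $(\psi_t,p_t,R)$ by $S_t(R)$, $M_t(R)$ and so on, omitting $R$ when it is clear. Lemma 3(ii) gives
$$\tfrac13U\subset M_t(R)\subset4U,\qquad\text{where } U=\{q\in\delta B\mid\varphi_t[p_t;q]\le R\}. \tag{4}$$
It also gives $M_t(R')\subset6M_t(R)$ for $R'\le R$.

**Definition 4.** A set $F$ of parameters is an *$R$-cluster* with constant $K$ if there is $t_0\in F$ such that, at scale $R$ and for all $t\in F$,
$$K^{-1}M_{t_0}\subset M_t\subset KM_{t_0},\qquad p_t-p_{t_0}\in KM_{t_0},\qquad|\ell_t-\ell_{t_0}|\le KR\ \text{ on }p_{t_0}+M_{t_0}.$$

All clusters below have constants depending only on $d$.

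**Lemma 4.** *Let $0<r\le R'\le R\le1$, $\rho=R'/R$ and $0\le j\le d$. Let $F$ be an $R$-cluster. Assume that, for all $t\in F$, we have $\operatorname{vol}M_t(R)\asymp V$ and $\operatorname{vol}M_t(R')\asymp V'$, and that $M_t(R')$ contains a centred $j$-dimensional ball of radius $\delta/3$.*

(i) *The set $F$ is a union of $R'$-clusters, whose number is $\lesssim\rho^{-1}\cdot\rho^{\,j-d}\,V'/V$.*

(ii) *Let $0<\varepsilon<1$ and $\eta=2^{-3-1/\varepsilon}$. For a $(\nu,\eta)$-chain and sufficiently small $r$, the factor $\rho^{-1}$ in (i) can be replaced by $r^{-(d+3)\varepsilon}$.*

*Proof.* **Step 1. Normalization.** Subtract $\ell_{t_0}$ from all the functions, divide them by $R$, and change variables affinely. We may then assume that
$$R=1,\qquad R'=\rho,\qquad p_{t_0}=0,\qquad B\subset M_{t_0}(1)\subset\sqrt d\,B .$$
By Definition 4, the objects $p_t$, $\psi_t(p_t)$, $M_t(1)$ and $S_t(1)$ are uniformly bounded. From now on, $S_t,\Delta_t,M_t,\bar c_t,\ell_t$ refer to the scale $\rho$. The sets $S_t$, $\Delta_t$ and $M_t$ are also uniformly bounded.

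Put
$$Y_t=p_t+\bar c_t+\tfrac12M_t+\tfrac1{2d+2}\Delta_t,\qquad e_t(z)=\min_v\big\{\psi_t(v)+\tfrac12|z-v|^2\big\}.$$
The Moreau envelopes $e_t$ are convex and increase with $t$. They satisfy $e_t[z;q]\le|q|^2$.

Before normalization, $M_{t_0}(R)$ lay in $4\delta B$. Hence $M_t$ now contains a centred $j$-dimensional ball of radius $1/12$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the semi-axes of the John ellipsoid of $M_t$, so that $\sigma_i\gtrsim1$ for $i\le j$. Since $\Delta_t=\rho M_t^\circ$,
$$\operatorname{vol}Y_t\gtrsim\prod_{i\le j}\sigma_i\prod_{i>j}\frac{\rho}{\sigma_i}\gtrsim\frac{\rho^{d-j}}{\operatorname{vol}M_t}\asymp\rho^{d-j}\frac V{V'}. \tag{5}$$

Let $c\in\bar c_t+\Delta_t/(2d+2)$, and put $\lambda(v)=\psi_t(p_t)+\langle c,v-p_t\rangle$. By (C1), $c+\Delta_t/(2d+2)\subset S_t$. Write $\|\cdot\|_t$ for the norm with unit ball $M_t$. Lemma 3(i) and the definition of $S_t$ give
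$$\psi_t\le\lambda+\rho\ \text{ on }p_t+M_t,\qquad\psi_t(v)\ge\lambda(v)-\rho+\frac{\rho\|v-p_t\|_t}{2d+2}\ \text{ for all }v. \tag{6}$$
The function $v\mapsto\lambda(v)+\frac12|p+c-v|^2$ is minimized at $v=p$. Therefore
$$\big|e_t(p+c)-\lambda(p)-\tfrac12|c|^2\big|\le\rho\qquad(p\in p_t+M_t). \tag{7}$$
In particular, $e_t$ is uniformly bounded on $Y_t$.

**Step 2. Neighbours.** Call $a,b\in F$ *neighbours* if $|e_a(z)-e_b(z)|\le\rho$ for some $z\in Y_a\cap Y_b$. We claim that the neighbours of a fixed parameter form a $\rho$-cluster.

Let $a\le b$ be neighbours. Write $z=p+c$ with $p\in p_b+\frac12M_b$ and $c\in\bar c_b+\Delta_b/(2d+2)$, and let $\lambda$ be the affine function above. Write $z=p'+c'$ and define $\lambda'$ in the same way for $a$. By (7),
$$\lambda(p)-\lambda'(p)=\big(\lambda(p)+\tfrac12|c|^2\big)-\big(\lambda'(p')+\tfrac12|c'|^2\big)-\tfrac12|c-c'|^2\le3\rho .$$
By (6) and $\psi_a\le\psi_b$,
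$$(\lambda-\lambda')(v)+2\rho\ge\frac{\rho\|v-p_a\|_a}{2d+2}\ge0\qquad(v\in p+\tfrac12M_b).$$
The left side is affine and is at most $5\rho$ at the centre of this symmetric set. It is therefore at most $10\rho$ on the whole set. Thus
$$p+\tfrac12M_b\subset p_a+20(d+1)M_a,\qquad|\lambda-\lambda'|\le8\rho\ \text{ on }p+\tfrac12M_b .$$

Hence $M_b\subset CM_a$. By (C3), also $M_a\subset CM_b$, and so $p_a-p_b\in CM_b$. Furthermore, $|\lambda-\ell_b|\le\rho$ on $p_b+M_b$, and $|\lambda'-\ell_a|\le\rho$ on $p_a+M_a$. A bound for an affine function on a symmetric body extends, up to a constant factor, to any fixed dilate of that body. So $|\ell_a-\ell_b|\lesssim\rho$ on both $p_a+M_a$ and $p_b+M_b$. This proves the claim.

**Step 3. Proof of (i).** Let $F'\subset F$ be a finite set containing no two distinct neighbours. For each $z$, the numbers $e_t(z)$ with $t\in F'$ and $z\in Y_t$ are bounded and $\rho$-separated. Hence each point lies in $\lesssim1/\rho$ of the uniformly bounded sets $Y_t$, $t\in F'$. By (5),
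$$\#F'\lesssim\rho^{-1}\rho^{\,j-d}V'/V .$$
Take $F'$ of largest cardinality. Every element of $F$ is a neighbour of an element of $F'$, so Step 2 gives (i).

**Step 4. Proof of (ii).** Keep this set $F'$ and put $\theta=r^\varepsilon$, which is small. Let $Y_t'\subset Y_t$ be defined like $Y_t$, with $\theta M_t$ in place of $\frac12M_t$. Then $\operatorname{vol}Y_t'\ge\theta^d\operatorname{vol}Y_t$. It suffices to show that, for every $z$, the set
$$F_z=\{t\in F'\mid z\in Y_t'\}$$
has $\lesssim r^{-3\varepsilon}$ elements.

For $t\in F_z$, write $z=z_t+\theta q_t$, where $q_t\in M_t$, $z_t=p_t+c$ and $c\in\bar c_t+\Delta_t/(2d+2)$. The heights $h_t=e_t(z)$ are bounded, $\rho$-separated and increasing in $t$. For any $u$, we have $e_u(z_t)\le\psi_u(p_t)+\frac12|c|^2$, so (7) gives
$$(e_u-e_t)(z_t)\le(\psi_u-\psi_t)(p_t)+\rho .$$
For $a<b$, put $D_{ab}=(b-a)^{1/\nu}/R$, with the original value of $R$. Then (2) yields
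$$(e_b-e_a)(z_b)\ge(1-\eta)D_{ab}-\rho,\qquad(e_b-e_a)(z_a)\le(1+\eta)D_{ab}+\rho. \tag{8}$$

We now transfer these inequalities to the common point $z$. Let $k_0$ be the largest integer with $\theta^{k_0}\ge\rho$. Since $\rho\ge r$, we have $k_0\le1/\varepsilon$. For $H=\theta^k$ with $0\le k<k_0$, put
$$Z_t(H)=\{q\in B\mid e_t[z;q]\le H\}\supset\sqrt r\,B .$$
By (7), $e_t[z;q_t/2]\le4\rho$. As $q_t$ is bounded, $q_t\in CZ_t(H)$. Divide $F_z$ into $\lesssim(\log(1/r))^{1/\varepsilon}\lesssim r^{-\varepsilon}$ classes so that, for each of these values of $H$, the volumes of $Z_t(H)$ within a class differ by a factor of at most two.

Let $a<b$ lie in one class, with $h_b-h_a\le H$. Since $e_a\le e_b$, we have $Z_b(H)\subset3Z_a(H)$. By (C3), both $q_a$ and $q_b$ lie in $CZ_b(H)$.

Let $L$ be an affine function supporting $e_a$ at $z$, and let $q\in Z_b(H)$. Then
$$0\le e_a-L\le e_b-L\le3H\quad\text{on }[z-q,z+q].$$
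By convexity, each of these two functions changes by at most $3|\tau|H$ between $z$ and $z+\tau q$, for $|\tau|\le1$. Hence the values of $e_b-e_a$ at $z_a$ and $z_b$ differ from $h_b-h_a$ by $O(\theta H)$. Since $\rho\le\theta H$, (8) gives
$$(1-\eta)D_{ab}-C_1\theta H\le h_b-h_a\le(1+\eta)D_{ab}+C_1\theta H \tag{9}$$
for a constant $C_1\ge1$.

Consider the heights of one class that lie in an interval of length $H$. Let $\Gamma$ be a maximal $(C_1\theta H/\eta)$-separated subset of them. For pairs in $\Gamma$, (9) shows that
$$\Lambda^{-1}\le\frac{h_b-h_a}{D_{ab}}\le\Lambda,\qquad\Lambda=\frac{1+\eta}{1-\eta}.$$
Let $x,y$ be the two successive gaps between any three points of $\Gamma$. The quantity $D_{ab}^\nu$ is additive over adjacent intervals, so
$$x+y\le\Lambda^2(x^\nu+y^\nu)^{1/\nu}\le\Lambda^2\big(x+y-\tfrac12\min\{x,y\}\big).$$
It follows that $\min\{x,y\}\le8\eta(x+y)$.

Thus every subset of $\Gamma$ splits into two parts, each of diameter at most $8\eta=2^{-1/\varepsilon}$ times its own. After $\lceil\varepsilon\log_2(1/\theta)\rceil$ rounds of splitting, each part has at most one point. Therefore $\#\Gamma\le2\theta^{-\varepsilon}$, and the heights under consideration are covered by $\lesssim\theta^{-\varepsilon}$ intervals of length $\theta H$.

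Apply this successively for $k=0,\dots,k_0-1$. The heights of one class are covered by $\lesssim\theta^{-\varepsilon k_0}\le r^{-\varepsilon}$ intervals of length $\theta^{k_0}<\rho/\theta$. Each such interval contains $\lesssim r^{-\varepsilon}$ heights. Summing over the classes gives $\#F_z\lesssim r^{-3\varepsilon}$. ∎

## 5. Sard theorem for the Q-subdifferential

The estimate in Lemma 4 depends on the shapes of the sets $M_t$. These shapes can be unfavourable at a given scale. The next lemma shows that they cannot be unfavourable at all small scales.

**Lemma 5.** *Let $0<\kappa<1$, and let $b$ be non-decreasing on $[0,\infty)$ with $0\le b(\sigma)\le\sigma$. Put*
$$E_b(x)=\operatorname{meas}\{\sigma\in[0,x]\mid b(\sigma)>\kappa^2x\}-(b(x)-\kappa^2x)_+ .$$
*Then $E_b(\lceil x\rceil)\le E_b(x)+2$, and for $X\geq 1$,*
$$\int_1^XE_b(x)\frac{dx}{x^2}\le1+(1-\kappa)^2\log X .$$

*Proof.* When $x$ is replaced by $\lceil x\rceil$, the measure increases by at most $1$ and the subtracted term decreases by at most $1$. This proves the first assertion.

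For the second, apply Fubini's theorem to the measure term. The values $\sigma\le1$ contribute at most $1$. A value $\sigma\in[1,X]$ contributes only when $\sigma\le x<b(\sigma)/\kappa^2$. With $u=b(\sigma)/\sigma$, the integral is therefore at most
$$1+\int_{\{\sigma\in[1,X]\,\mid\,u>\kappa^2\}}\Big(1-\frac{\kappa^2}u-u+\kappa^2\Big)\frac{d\sigma}\sigma .$$
The result follows from $u+\kappa^2/u\ge2\kappa$. ∎

**Theorem 1.** *Let $1<s\le\infty$, and let $G$ be a compact $C^s$ generator on $\mathbb R^n$ with $\overline{\dim}_BW(G)\le m$. Then*
$$\dim_HV(G)\le\max\Big\{\frac{1+\alpha}s,\ \frac\alpha3\Big\}.$$

*Proof.* It suffices to treat finite $s$. Fix $0<\varepsilon<1$, put $\eta=2^{-3-1/\varepsilon}$, and take one of the chains given by Lemma 2. Let $\kappa=d/(m+d)$, so that
$$m\kappa^2+d(1-\kappa)^2=\alpha. \tag{10}$$
With $a_j$ as in (C2), put
$$U_t(\sigma)=\{q\in B\mid\varphi_t[p_t;q]\le e^{-\sigma}\},\qquad b_{t,j}(\sigma)=-\log a_j(U_t(\sigma)).$$
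Since $\varphi_t$ is $\frac12$-Lipschitz, $U_t(\sigma)\supset e^{-\sigma}B$. The functions $b_{t,j}$ are non-decreasing, and $0\le b_{t,1}(\sigma)\le\dots\le b_{t,d}(\sigma)\le\sigma$.

For a positive integer $N$, let
$$T_N=\Big\{t\in T\ \Big|\ \sum_{j=1}^dE_{b_{t,j}}(N)\le\big(d(1-\kappa)^2+\varepsilon\big)N\Big\}.$$
By Lemma 5, every $t\in T$ belongs to infinitely many $T_N$.

Fix a large $N$, and put $r=e^{-N}$, $\beta=\kappa^2N$ and $\delta=e^{-\beta}$. Cover $\{p_t\}$ by $\lesssim e^{(m+\varepsilon)\beta}$ balls of radius $\delta$, and assign each $t$ to a ball containing $p_t$. Put $v_t(\sigma)=\sum_j(b_{t,j}(\sigma)-\beta)_+$. By (4) and (C2),
$$\operatorname{vol}M_t(e^{-\sigma})\asymp\delta^de^{-v_t(\sigma)} .$$

For $1\le j\le d$, let $\tau_j$ be the largest integer in $[0,N]$ with $b_{t,j}(\tau_j)\le\beta$. Put $\tau_0=N$ and $\tau_{d+1}=0$, so that $\tau_0\ge\tau_1\ge\dots\ge\tau_{d+1}$. Classify the elements of $T_N$ by their ball, by $\tau_1,\dots,\tau_d$, and by the integer parts of $v_t(\tau_0),\dots,v_t(\tau_d)$. The number of classes is $\lesssim N^{2d+1}e^{(m+\varepsilon)\beta}$.

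Each class is a $1$-cluster. Indeed, at scale $1$ we have $\frac\delta3B\subset M_t\subset4\delta B$ and $|\ell_t(p_t)|\le1$. Also $S_t$ contains a subgradient of $\varphi_t$, and $\Delta_t\subset(3/\delta)B$, so the slope of $\ell_t$ is $O(1/\delta)$.

Apply Lemma 4(i) successively for $j=d,d-1,\dots,0$, with $R=e^{-\tau_{j+1}}$ and $R'=e^{-\tau_j}$. Its hypotheses follow from (4) and the definition of the classes. The volume ratios telescope. Hence the class of $t$ is a union of $r$-clusters whose number is
$$\lesssim\exp\Big(N+\sum_{j=0}^d(d-j)(\tau_j-\tau_{j+1})-v_t(N)\Big)=\exp\Big(N+\sum_{j=1}^d(N-\tau_j)-v_t(N)\Big).$$
We have $N-\tau_j\le1+\operatorname{meas}\{\sigma\in[0,N]\mid b_{t,j}(\sigma)>\beta\}$. So this number is $\lesssim\exp\big(N+\sum_jE_{b_{t,j}}(N)\big)$. By (10), the number of $r$-clusters needed to cover $T_N$ is
$$\lesssim N^{2d+1}e^{(1+\alpha+2\varepsilon)N}. \tag{11}$$
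For a $(\nu,\eta)$-chain, Lemma 4(ii) replaces the summand $1$ in the exponent $1+\alpha+2\varepsilon$ by $(d+1)(d+3)\varepsilon$.

If $a<b$ lie in one $r$-cluster, then
$$(\varphi_b-\varphi_a)(p_b)\le\ell_b(p_b)-\ell_a(p_b)+r\lesssim r .$$
By (1) or (2), the cluster has diameter $\lesssim e^{-sN}$ for an $s$-chain, and $\lesssim e^{-3N}$ for a $(\nu,\eta)$-chain. Since $T\subset\bigcup_{N\ge N_0}T_N$ for every $N_0$, these covers give
$$\dim_HT\le\frac{1+\alpha+2\varepsilon}s\qquad\text{or}\qquad\dim_HT\le\frac{\alpha+2\varepsilon+(d+1)(d+3)\varepsilon}3,$$
respectively. Take the countable union in Lemma 2 and let $\varepsilon\to0$. ∎

**Remark 1.** Suppose that $s>1+\alpha$ and $\alpha<3$. By Theorem 1 and Lemma 1, there is a single null set of levels outside which $0\in\partial_Gf(x)+N_A(x)$ implies global optimality, for every closed convex $A$.

**Remark 2.** Counting at one scale does not give Theorem 1. Let $d=2$ and $m=1$, so that $1+\alpha=5/3$. For integers $0\le l<r^{-1}$, $0\le v_1<r^{-1/4}$ and $0\le v_2<r^{-1/2}$, put
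$$p_v=(r^{3/4}v_1,r^{1/2}v_2),\qquad\ell_{l,v}(p)=\tfrac r2(l-|v|^2)+r^{1/4}v_1p_1+r^{1/2}v_2p_2 .$$
The points $p_v$ lie on a curve of bounded length, the coefficients of $\ell_{l,v}$ are bounded, and
$$\ell_{l,v}(p_v)-\ell_{l',v'}(p_v)=\tfrac r2\big(l-l'+|v-v'|^2\big).$$
In lexicographic order, each function exceeds all the earlier ones by at least $r/2$ at its own point. Their number is of order $r^{-7/4}$, which is much larger than $r^{-5/3}$.

## 6. Sharpness of the estimate

As in Whitney's example [15], we index the critical points by sequences of digits. The directions and the points contract at different rates, and the ratio of these rates is dictated by equality in Lemma 5.

**Theorem 2.** *Let $0<m<n-1$ and $1<s<\infty$. There are compact generators $G_1$ and $G_2$ on $\mathbb R^n$, with $\overline{\dim}_BW(G_i)\le m$, that have the following properties.*

(i) *$G_1$ is of class $C^s$, and $\dim_HV(G_1)\ge\min\{1,(1+\alpha)/s\}$. If $s\le1+\alpha$, then $V(G_1)\supset[0,1]$.*

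(ii) *All functions $k_i$ of $G_2$ are increasing cubic polynomials, and $\dim_HV(G_2)\ge\min\{1,\alpha/3\}$. If $\alpha\ge3$, then $V(G_2)\supset[0,1]$.*

*Neither of the generated functions has a global minimizer.*

*Proof.* Put $(\mu,\sigma)=(1+\alpha,s)$ in case (i), and $(\mu,\sigma)=(\alpha,3)$ in case (ii).

**Step 1. Digits.** Let $K=100d$. For a small $\zeta>0$ and a large integer $J_0$, put
$$J_k=J_0+k,\qquad Q_k=KJ_k,\qquad P_k=\zeta J_k^{d/m}\qquad(k\ge1).$$
Let $L_k=\lceil P_kQ_k/K\rceil$ in case (i) and $L_k=1$ in case (ii), and put $N_k=L_kJ_k^d$. Since $(1+d/m)\alpha=d$, we have $J_k^d=(P_kQ_k/(\zeta K))^\alpha$. We can therefore fix $\zeta$, independently of $J_0$, so that $N_k\ge2(P_kQ_k)^\mu$. Since $d/m>1$, we can then fix $J_0$ so that $P_k\ge Q_k$ for all $k$.

Put
$$a_k=(P_1\cdots P_k)^{-1},\qquad c_k=(Q_1\cdots Q_k)^{-1},\qquad r_k=a_kc_k,\qquad\Pi_k=N_1\cdots N_k .$$
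Then $\Pi_k\ge2^kr_k^{-\mu}$. As $N_k$ grows polynomially,
$$\Pi_{k-1}^{-1}=N_k/\Pi_k\lesssim r_k^\mu. \tag{12}$$

Let $\Omega$ be the compact product space of sequences $\omega=((l_k,v_k))_{k\ge1}$, where $l_k\in\{0,\dots,L_k-1\}$ and $v_k\in\{0,\dots,J_k-1\}^d$. Order the digits lexicographically, with $l_k$ first, and order $\Omega$ lexicographically. Summing geometric series gives
$$\sum_{i>k}a_i|v_i|\le\frac{a_k}{20},\qquad\sum_{i>k}c_i|v_i|\le\frac{c_k}{20},\qquad\sum_{i>k}r_i(l_i+|v_i|^2)\le\frac{r_k}{20}. \tag{13}$$

**Step 2. Points and directions.** Define
$$p_\omega^k=\sum_{i\le k}a_iv_i,\qquad p_\omega=\lim_{k\to\infty}p_\omega^k,\qquad\ell_\omega(p)=\sum_{k\geq1}\Big(\frac{r_k}2(l_k+|v_k|^2)+c_k\langle v_k,p-p_\omega^k\rangle\Big).$$
These depend continuously on $\omega$. The set $\{p_\omega\}$ is covered by $(J_1\cdots J_k)^d$ balls of radius $a_k$, and
$$\frac{d\log(J_1\cdots J_k)}{\log(1/a_{k-1})}\to m .$$
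Hence $\overline{\dim}_B\{p_\omega\}\le m$.

Suppose that $\omega$ and $\omega'$ first differ at position $k$, and that $l_k\ge l_k'$. We claim that
$$\ell_\omega(p_\omega)-\ell_{\omega'}(p_\omega)\ge r_k/4. \tag{14}$$
Put $D=|v_k-v_k'|$ and $u=l_k-l_k'+D^2$, so that $u\ge\max\{1,D\}$. Write $p_\omega-p_\omega^k=a_k\xi$, where $|\xi|\le1/20$. The terms before position $k$ cancel. The terms at position $k$ differ by
$$r_k\big(\tfrac u2+\langle v_k-v_k',\xi\rangle\big)\ge r_k\big(\tfrac u2-\tfrac D{20}\big).$$
The later terms of $\ell_\omega(p_\omega)$ are non-negative, because all digits are non-negative. For $i>k$ we have $|p_\omega-p_{\omega'}^i|\le a_k(D+\frac1{10})$. By (13), the later terms of $\ell_{\omega'}(p_\omega)$ therefore sum to at most $r_k\big(\frac1{40}+\frac1{20}(D+\frac1{10})\big)$. The total difference is at least $r_ku(\frac12-\frac3{20})$, which proves (14).

Thus (14) holds for all $\omega>\omega'$ in case (i), and for all $\omega\ne\omega'$ in case (ii).

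**Step 3. Values.** Let $\lambda=\max\{1,\sigma/\mu\}$. Let $n_k(\omega)\in\{0,\dots,N_k-1\}$ be the rank of the $k$-th digit, and put
$$t_\omega=\sum_{k\ge1}n_k(\omega)\Pi_k^{-\lambda}.$$
Since $N_k\Pi_k^{-\lambda}\le\Pi_{k-1}^{-\lambda}$, the cylinders of length $k$ are mapped, in order, into non-overlapping intervals of length $\Pi_k^{-\lambda}$. In particular, $\omega\mapsto t_\omega$ is continuous and non-decreasing. If $\omega$ and $\omega'$ first differ at position $k$, then (12) gives
$$|t_\omega-t_{\omega'}|\le\Pi_{k-1}^{-\lambda}\le C_0(r_k/4)^\sigma \tag{15}$$
for a constant $C_0$.

If $\lambda=1$, the values $t_\omega$ fill $[0,1]$. In general, push forward the uniform product measure on $\Omega$. An interval of length $h\in[\Pi_k^{-\lambda},\Pi_{k-1}^{-\lambda})$ has measure at most
$$3/\Pi_{k-1}\le3N_kh^{1/\lambda}=h^{1/\lambda-o(1)} .$$
The mass distribution principle [6] gives $\dim_H\{t_\omega\}\ge1/\lambda$.

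**Step 4. The generator.** Let $w_\omega=(p_\omega,1)$ and $y_\omega=\ell_\omega(p_\omega)$. Define $x_\omega\in\mathbb R^n$ by $\langle(p,1),x_\omega\rangle=\ell_\omega(p)$ for all $p$. Put
$$k_\omega(\tau)=\begin{cases}t_\omega-C_0(y_\omega-\tau)_+^s&\text{in case (i)},\\ t_\omega+C_0(\tau-y_\omega)^3&\text{in case (ii)}.\end{cases}$$
The pairs $(k_\omega,w_\omega)$ form a compact generator, of the required class, of $f=\max_\omega k_\omega\circ w_\omega$.

We have $k_\omega(\langle w_\omega,x_{\omega'}\rangle)\le t_{\omega'}$ for all $\omega,\omega'$. Whenever (14) holds, this follows from (15). In the remaining cases, the left side is at most $t_\omega$, and $t_\omega\le t_{\omega'}$.

Equality holds for $\omega=\omega'$. Hence $f(x_\omega)=t_\omega$, and the index $\omega$ is active at $x_\omega$ with $k_\omega'(y_\omega)=0$. So every $t_\omega$ is a critical value. Finally, $f(0,\dots,0,\tau)\to-\infty$ as $\tau\to-\infty$. ∎

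## 7. Smooth generators

For $C^\infty$ generators, Theorems 1 and 2 leave one case undecided, namely $n=7$ and $m=6$. There $\alpha=3$, but Theorem 2 does not apply. We obtain an interval of critical values by letting the leading coefficient of the cubic vary with the index.

**Theorem 3.** *There is a compact generator $G$ on $\mathbb R^7$, with all $k_i$ increasing cubic polynomials, such that $V(G)\supset[0,1]$.*

*Proof.* For $\omega\in\{0,1\}^{\mathbb N}$, put $t=\sum_i\omega_i2^{-i}$. Primes will indicate quantities belonging to a second sequence $\omega'$. Fix a large integer $K$, and single out the digits $e_l=\omega_{Kl^2}$, $l\ge1$. Write
$$t=u+g,\qquad u=\sum_le_l2^{-Kl^2}.$$

Group the remaining digits into consecutive blocks $v_k\in\{0,1\}^6$, and put
$$p=\sum_{k\ge1}2^{-k}(1+1/k)v_k\in\mathbb R^6 .$$
If the first differing block is the $k$-th, then $|p-p'|\ge2^{-k}/(k(k+1))$. At least $\lfloor\sqrt{6(k-1)/K}\rfloor$ of the digits $e_l$ precede this block. Hence, for a suitable constant $\Lambda>0$,
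$$|g-g'|\le2^{-6(k-1)-\lfloor\sqrt{6(k-1)/K}\rfloor}\le\tfrac14\Lambda^3|p-p'|^6. \tag{16}$$
If no block differs, then $g=g'$ and $p=p'$.

Next put
$$a=1+\sum_l\frac{2e_l}{3^l},\qquad\bar a_l=1+\sum_{i<l}\frac{2e_i}{3^i}+\frac{3}{2\cdot3^l},\qquad h=\sum_le_l\Big(\frac{2^{-Kl^2}}{\bar a_l}\Big)^{1/3}.$$
Then $a,\bar a_l\in[1,2]$. We claim that
$$a(h'-h)^3\le u'-u. \tag{17}$$
This is trivial if $e=e'$. Otherwise, let $l$ be the first index with $e_l\ne e_l'$. The $l$-th terms dominate both differences. So $h'-h$ has the sign of $e_l'-e_l$, and
$$\frac{u'-u}{(h'-h)^3}=\bar a_l+O(2^{-Kl/3}),$$
with an absolute implied constant. For $K$ large, the error is less than $3^{-l}/2$ for every $l$. If $e_l=0$, then $a\le\bar a_l-3^{-l}/2$. If $e_l=1$, then $a\ge\bar a_l+3^{-l}/2$. In both cases (17) follows.

Define
$$w_\omega=(p,1),\qquad x_\omega=(2\Lambda p,\ h-\Lambda|p|^2),\qquad k_\omega(\tau)=t+a\big(\tau-\langle w_\omega,x_\omega\rangle\big)^3 .$$
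These depend continuously on $\omega$, so they give a compact generator. We use the inequality $(X-Y)^3\le X^3-Y^3/4$, valid for $X\in\mathbb R$ and $Y\ge0$. Together with (16) and (17), it gives
$$k_\omega(\langle w_\omega,x_{\omega'}\rangle)=t+a\big(h'-h-\Lambda|p-p'|^2\big)^3\le t+(u'-u)-|g-g'|\le t' .$$
Thus $f(x_\omega)=t$, and $\omega$ is active at $x_\omega$ with zero derivative. ∎

**Corollary 1.** *Consider compact generators $G$ with $\overline{\dim}_BW(G)\le m$.*

(i) *Let $0<m<n-1$ and $1<s<\infty$. Then $V(G)$ is null for all such $C^s$ generators on $\mathbb R^n$ if and only if $s>1+\alpha$ and $\alpha<3$.*

(ii) *Let $0<m\le n-1$. Then $V(G)$ is null for all such $C^\infty$ generators on $\mathbb R^n$ if and only if*
$$\frac1m+\frac1{n-1}>\frac13 .$$
*With no restriction on the directions, this means $n\le6$.*

(iii) *Let $m>0$ and $1<s\le\infty$. Then $V(G)$ is null for all such $C^s$ generators in all finite dimensions if and only if $m\le3$ and $s\ge m+1$.*

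*Proof.* Part (i) and the sufficiency in (ii) follow from Theorems 1 and 2.

For the necessity in (ii), let $\alpha\ge3$. If $m<d$, use Theorem 2(ii). If $m=d\ge7$, use it with a slightly smaller $m$. If $m=d=6$, use Theorem 3.

For (iii), apply Theorem 1 with $\min\{m,n-1\}$ in place of $m$. The corresponding $\alpha$ is less than $m$, which gives sufficiency. Since $\alpha\to m$ as $n\to\infty$, Theorem 2 gives necessity. ∎

**Remark 3.** Letting $m$ increase to $n-1$ in Theorem 2 shows that the bound of Theorem 1, truncated at $1$, is also best possible for $m=n-1$. The results above decide whether $V(G)$ must be null for all triples $(n,m,s)$ except $m=n-1$, $s=(n+1)/2$, $n\le6$. We do not treat that endpoint.
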